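# VALUE FUNCTIONS OF SMOOTH GAMES CAN HAVE MAXIMAL CLARKE SUBDIFFERENTIALS IN ALL VARIABLES BUT ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a convex body in $\mathbb R^d$. We construct a $C^\infty$ Hamiltonian $H(t,p)$ and a $C^\infty$ initial function on $\mathbb R^{d+1}$ whose viscosity solution, at time one and on a prescribed bounded cylinder, equals $f(x)-z^2/2$. The Clarke and approximate subdifferentials of $f$ equal $C$ at every point, and $\nabla f$ can be made to violate any given modulus of continuity in the mean. In four or more space variables, an autonomous equation $u_t+H(\nabla u)=0$ with $C^\infty$ Hamiltonian and data can have a solution that is strictly differentiable at no point of an open set. Consequences for differential games follow.

## 1. Introduction and definitions

Throughout, $A\subset\mathbb R^d$ is a bounded open convex set, and $C\subset\mathbb R^d$ is a compact convex set with $0$ in its interior. We write $\sigma$ for the support function of $C$, and fix $\alpha_0,\alpha_1>0$ with $\alpha_0|x|\le\sigma(x)\le\alpha_1|x|$. The set
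$$\mathcal N_C:=\{f:A\to\mathbb R \mid f(x)-f(y)\le\sigma(x-y)\text{ for all }x,y\in A\}$$
carries the uniform metric.

For a Lipschitz function $f$, the *Dini subdifferential* $\partial_-f(x)$ consists of the vectors $p$ with $f(y)\ge f(x)+\langle p,y-x\rangle-o(|y-x|)$. The *approximate subdifferential* $\partial_af(x)$ collects the limits of such vectors at points tending to $x$. Its convex hull is the *Clarke subdifferential* $\partial_cf(x)$, which is a singleton exactly when $f$ is strictly differentiable at $x$ [11].

We study the Cauchy problem
$$u_t+H(t,\nabla u)=0,\qquad u(0,\cdot)=g. \tag{1}$$
A Lipschitz function $u$ is a *supersolution* if $\tau+H(t,p)\ge0$ whenever $(\tau,p)\in\partial_-u$. It is a *subsolution* if the reverse inequality holds on $-\partial_-(-u)$, and a *(viscosity) solution* if it is both [12]. "Smooth" means $C^\infty$. A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$.

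Borwein and Wang [8] proved that a generic member of $\mathcal N_C$ satisfies $\partial_cf\equiv C$; see [7] for $\partial_a$. They contrasted this with the functions met in practice, whose subdifferentials are usually minimal [6]. Value functions are a natural test of that contrast. If $H$ is convex in $p$ and the data are smooth, the solution of (1) is locally semiconcave, and hence strictly differentiable almost everywhere [10]. Nonconvex Hamiltonians, which describe games, are much less well understood [13].

Our goal is to show that smooth equations create the Borwein–Wang pathology from smooth data. Theorem 1 does so with $H=H(t,p)$, in all space variables but one. Theorem 2 removes the dependence on $t$ at the cost of two more variables.

## 2. Main result

For a Hamiltonian $G=G(p)$, let $T_Gw$ be the solution at time one with datum $w$. We first collect standard facts [3, 10, 12].

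**Lemma 1.** *Let the Hamiltonians be smooth and the data $K$-Lipschitz.*

(i) *Problem (1) has a unique Lipschitz solution, and Lipschitz subsolutions and supersolutions obey the comparison principle. The solution is $K$-Lipschitz in space, so only the values of $H$ for $|p|\le K$ matter.*

(ii) *Replacing $H$ by $H'$ changes the solution by at most $\int\sup_{|p|\le K}|H-H'|\,dt$. Changes in the datum travel at speed at most $\sup|\nabla_pH|$.*

(iii) *If $G$ is convex, then $T_Gw(X)=\inf_Y\{w(Y)+G^*(X-Y)\}$ (Hopf–Lax). If $w$ is convex, then $T_Gw=(w^*+G)^*$ (Hopf). The symmetric formulas hold under concavity.*

(iv) *For $a>0$ we have $T_{aG}(a\,w(\cdot/a))=a\,(T_Gw)(\cdot/a)$.*

The next lemma builds a function with maximal subdifferential out of very little information at each scale.

**Lemma 2.** *Let $f^*\in\mathcal N_C$, let $\varepsilon>0$, and let $\omega$ be a modulus. There are $f:\mathbb R^d\to\mathbb R$ with $|f-f^*|<\varepsilon$ on $A$, and finite sets $S_0,S_1,\dots\subset\mathbb R^d\times\mathbb R$, with these properties.*

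(i) *$\partial_af=\partial_cf\equiv C$.*

(ii) *There is $r_0>0$ such that, for almost every $x$ and all $r<r_0$,*
$$\frac1{|B_r|}\int_{B_r(x)}|\nabla f(y)-\nabla f(x)|\,dy\ge\omega(r).$$

(iii) *$S_k$ has $O(k^{2d})$ points, each of norm $O(k^22^{-k})$.*

(iv) *The sums $F_k:=S_0+\dots+S_k$ lie in the epigraph of $f$. For each $x\in A$, the distance from $(x,f(x))$ to $F_k$ tends to zero.*

*Proof.* Extend $f^*$ to $\mathbb R^d$ by $\inf_{y\in A}\{f^*(y)+\sigma(x-y)\}$. Put $f_0:=L_0f^*$, with $L_0<1$ close to $1$. Choose $L_k\uparrow1$ with $L_k-L_{k-1}\ge ck^{-2}$ for some $c>0$, and so slowly that $\alpha_0(1-L_k)\ge2\omega(2^{-k/2})$ for large $k$. For small $\delta>0$, let $Z_k:=2^{-k}\delta\,\mathbb Z^d$ and define
$$f_k(x):=\min_{\mu\in Z_{k-1}}\{f_{k-1}(\mu)+L_k\sigma(x-\mu)\}. \tag{2}$$
Inductively, $f_k(x)-f_k(y)\le L_k\sigma(x-y)$. Therefore
$$f_{k-1}(\mu)+L_k\sigma(x-\mu)\ge f_{k-1}(x)+(L_k-L_{k-1})\sigma(x-\mu). \tag{3}$$

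Comparing with a nearest lattice point, we get $0\le f_k-f_{k-1}\le4\alpha_1\sqrt d\,2^{-k}\delta$, and $f_k=f_{k-1}$ on $Z_{k-1}$. By (3), every minimizer in (2) satisfies $|x-\mu|\le\rho_k$ for some $\rho_k=O(k^22^{-k})$. Thus $f_k$ increases to a function $f$ with $f-f_k=O(2^{-k}\delta)$, and $f=f_k$ on $Z_k$. Also $\partial_cf\subset C$. Suitable $L_0$ and $\delta$ give $|f-f^*|<\varepsilon$ on $A$.

Let $\mu\in Z_{k-1}$. By (3), $\mu$ is the minimizer in (2) for all $x$ near $\mu$. For these $x$ we have $f(x)\ge f(\mu)+L_k\sigma(x-\mu)$. Letting $k\to\infty$ gives $\partial_-f(\mu)=C$ on the dense set $\bigcup_kZ_k$, and (i) follows.

Now let $x\notin\bigcup_kZ_k$ be a point of differentiability, and let $\mu_k$ be a minimizer in (2). Then $\mu_k\to x$ and $f(x)-f(\mu_k)\ge L_k\sigma(x-\mu_k)$. Hence $\nabla f(x)$ lies on the boundary of $C$, at distance at least $\alpha_0(1-L_k)$ from $L_kC$.

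The mean of $\nabla f_k$ over $B_r(x)$ lies in $L_kC$. By the divergence theorem it differs from the mean of $\nabla f$ by $O(2^{-k}/r)$. Choose $k$ with $2^{-(k+1)/2}<r\le2^{-k/2}$. Since $1-L_k\ge c/(k+1)$, this error is negligible, and (ii) follows.

Finally, put
$$S_0:=\{(\lambda,f_0(\lambda))\mid\lambda\in Z_0,\ |\lambda|\le R\},\qquad S_k:=\{(\lambda,L_k\sigma(\lambda))\mid\lambda\in Z_k,\ |\lambda|\le\rho_k\}.$$
Then (iii) holds. Induction using (2) shows that $F_k$ lies in the epigraph of $f$. It also shows that $F_k$ contains $(\lambda,f(\lambda))$ whenever $\lambda\in Z_k$ and $|\lambda|\le R-\rho_1-\dots-\rho_k$. A large $R$ gives (iv). $\square$

Write $X=(x,z)\in\mathbb R^d\times\mathbb R$, with dual variables $(q,r)$. We say that $w$ has a *ridge of slope $s$* if
$$w(x,z)\le w(x,0)-s|z|\quad\text{for all }x,z.$$
A ridge allows a smooth equation to take the minimum of finitely many translates. Each translate travels on its own pair of slopes $\pm r_j$, and the ridge loses arbitrarily little slope in the process.

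**Lemma 3.** *Let $0<s'<s\le2$. Let $(\lambda_j,c_j)$, $1\le j\le N$, be points of $\mathbb R^d\times\mathbb R$ of norm at most $\rho$, and put $\eta:=(s-s')/(8N)$. For every $K$ there are smooth Hamiltonians $G,G'$ with the following properties.*

(i) *On the ball of radius $K+1$, their derivatives of order $m$ are bounded by $M_m\rho\,\eta^{-m-2}$, where $M_m$ depends only on $m,K,d$.*

(ii) *If $w$ is $K$-Lipschitz and has a ridge of slope $s$, then $w':=T_{G'}T_Gw$ has a ridge of slope $s'$, and*
$$w'(x,0)=\min_j\{w(x-\lambda_j,0)+c_j\}.$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and is supported in $(-3,3)$. Put $r_j:=s'+(8j-4)\eta$ and $D:=(4K+1)\rho$. Define
$$\lambda(r):=\sum_j\chi\Big(\frac{|r|-r_j}{\eta}\Big)\lambda_j,\qquad \beta(r):=D-\sum_j\chi\Big(\frac{3(|r|-r_j)}{\eta}\Big)(D-c_j).$$
Take $B:=M\rho\eta^{-2}$, with $M=M(K)$ so large that $|\beta''|\le B/2$ and $B\eta^2\ge4K\rho$. Set
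$$G(q,r):=\langle\lambda(r),q\rangle-\tfrac12Br^2,\qquad G'(q,r):=\tfrac12Br^2-\beta(r).$$
Then (i) holds and $G'$ is convex. Write $v:=w(\cdot,0)$ and $v':=\min_j\{v(\cdot-\lambda_j)+c_j\}$.

For $|r|\le s$ we have $w\le v(x)+rz$. The map $T_{G'}T_G$ sends the right-hand side to $v(x-\lambda(r))+rz+\beta(r)$. Taking $r=\pm r_j$ gives
$$w'(x,z)\le v'(x)-s'|z|.$$

It remains to prove $w'(x,0)\ge v'(x)$. For $r_0\in\mathbb R$ let
$$E(r_0):=\sup_r\{K|\lambda(r)-\lambda(r_0)|-\tfrac12B(r-r_0)^2\}\in[0,2K\rho],$$
and consider
$$\psi(t,x,z):=v(x-t\lambda(r_0))-K|z+tBr_0|-t\big(\tfrac12Br_0^2+E(r_0)\big).$$
This function is affine along the direction $(1,\lambda(r_0),-Br_0)$. So each of its supergradients $(\tau,q,r)$ has $|q|\le K$ and
$$\tau+G(q,r)=\langle\lambda(r)-\lambda(r_0),q\rangle-\tfrac12B(r-r_0)^2-E(r_0)\le0.$$
Thus $\psi$ is a subsolution, and $\psi(0,\cdot)\le w$. Consequently
$$T_Gw(x,-Br_0)\ge v(x-\lambda(r_0))-\tfrac12Br_0^2-E(r_0).$$
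The conjugate of $G'$ in the variable $r$ is at least $\frac12Br_0^2+\beta(r_0)$ at the point $Br_0$. The Hopf–Lax formula therefore yields
$$w'(x,0)\ge\inf_{r_0}\{v(x-\lambda(r_0))+\beta(r_0)-E(r_0)\}.$$

If $\big||r_0|-r_j\big|\le\eta$ for some $j$, then $\lambda(r_0)=\lambda_j$, $E(r_0)=0$ and $\beta(r_0)\ge c_j$. Otherwise $\beta(r_0)=D$, and the expression in braces is at least $v(x-\lambda_1)+\rho$. In both cases it is at least $v'(x)$. $\square$

We can now state the first main result.

**Theorem 1.** *Let $d\ge1$, $f^*\in\mathcal N_C$ and $\varepsilon>0$, and let $\omega$ be a modulus. There are $H\in C_c^\infty((0,1)\times\mathbb R^{d+1})$ and a smooth Lipschitz function $g$ on $\mathbb R^{d+1}$ for which the solution of (1) satisfies*
$$u(1,x,z)=f(x)-\tfrac12z^2\qquad(x\in A,\ |z|\le1).$$
*Here $|f-f^*|<\varepsilon$ on $A$, $\partial_af=\partial_cf\equiv C$, and $\nabla f$ satisfies Lemma 2(ii). In particular,*
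$$\partial_c[u(1,\cdot)](x,z)=C\times\{-z\}\quad\text{throughout }A\times(-1,1).$$

*Proof.* Take $f$ and $S_k$ from Lemma 2. Put $\kappa:=\alpha_1+2$ and $K:=\kappa+3$. All functions to which we apply the Hamiltonians below are $K$-Lipschitz. We may therefore multiply these Hamiltonians by one fixed cutoff, equal to $1$ on the ball of radius $K$ and supported in the ball of radius $K+1$.

(a) *Forming a saddle.* Let $j$ be a smooth even convex function on $\mathbb R$, constant near $0$, with $j(\xi)=|\xi|$ for $|\xi|\ge1$. Then $|\xi|\le j(\xi)\le\max\{|\xi|,1\}$. Set
$$g(x,z):=\kappa j(|x|)-2j(z),\qquad G_1:=\tfrac12(\kappa^2-|q|^2),\qquad G_2:=\tfrac12(r^2-4).$$
The Hopf–Lax formulas give
$$T_{aG_2}T_{aG_1}g=\kappa|x|-2|z|\qquad\text{for every }a\ge1. \tag{4}$$
Indeed, when $a\ge1$ the extrema in these formulas are attained where $j$ agrees with the absolute value.

(b) *The cascade.* For $k\ge0$, apply Lemma 3 to $S_k$ with $s=1+1/(k+2)$ and $s'=1+1/(k+3)$. Call the resulting Hamiltonians $G_{2k+3}$ and $G_{2k+4}$. Here $\rho=O(k^22^{-k})$, while $\eta^{-1}$ grows only polynomially in $k$. Hence
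$$\|G_k\|_{C^m}=O(2^{-k/3})\qquad\text{for every fixed }m. \tag{5}$$

Let $w$ be any $K$-Lipschitz function with a ridge of slope $3/2$ such that $v:=w(\cdot,0)$ satisfies $v(0)=0$ and $v\ge\sigma$. The function in (4) is an example. By (5), the functions $T_{G_k}\cdots T_{G_3}w$ converge uniformly to some $w_\infty$. By Lemma 3, $w_\infty$ has a ridge of slope $1$, and
$$w_\infty(x,0)=\lim_k\ \min_{(\lambda,c)\in F_k}\{c+v(x-\lambda)\}.$$
For $(\lambda,c)\in F_k$ we have $c+v(x-\lambda)\ge f(\lambda)+\sigma(x-\lambda)\ge f(x)$. Together with Lemma 2(iv), this shows that $w_\infty(x,0)=f(x)$ on $A$.

(c) *Spreading the ridge.* Let $G_\infty:=-r^2/2$. For $x\in A$ and $|z|\le1$,
$$T_{G_\infty}w_\infty(x,z)=\sup_\zeta\{w_\infty(x,\zeta)-\tfrac12(z-\zeta)^2\}=f(x)-\tfrac12z^2,$$
because the ridge makes $\zeta=0$ optimal.

(d) *Assembling $H$.* Divide $[0,1/2)$ into consecutive intervals of lengths $1/(2k(k+1))$. Let $b_k\ge0$ be a rescaled bump function of integral $1$, supported inside the $k$th interval. Let $b_\infty$ be one supported in $(1/2,1)$. Put
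$$H(t,p):=\sum_{1\le k\le\infty}b_k(t)G_k(p).$$
Each derivative of $b_k$ grows polynomially in $k$, so $H$ is smooth by (5). Over the support of $b_k$, equation (1) acts as $T_{G_k}$. Steps (a)–(c) now give the result. $\square$

For later use, note that the function in (4) is positively homogeneous. By Lemma 1(iv), for every $a\ge1$,
$$T_{aG_\infty}\lim_kT_{aG_k}\cdots T_{aG_1}g=af(x/a)-\frac{z^2}{2a}\qquad(x\in aA,\ |z|\le a). \tag{6}$$

Theorem 1 may be compared with several earlier results.

- Bianchini, Dutta and Nguyen [5] found a strictly convex $C^2$ Hamiltonian and Lipschitz data for which the gradient of the solution is not of bounded variation.
- Tran and Yu [16] constructed a nowhere differentiable, and thus non-Lipschitz, solution of a smooth stationary equation in $\mathbb R^4$.
- Berger [4] showed that value functions of discrete-time switched linear systems can fail to be differentiable on a dense set.
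- Averboukh [2] described the values of differential games whose data need not be smooth.

In Theorem 1 the datum is smooth, the subdifferential is prescribed at every point of an open set, and the gradient loses regularity on every ball there. The use of cones in (2) descends from the density step in [8]. Running ever finer stages in a finite total time is familiar from transport equations, as in [1].

**Corollary 1.** *The function $u(1,\cdot)$ of Theorem 1 agrees on $A\times[-1,1]$ with the value, at the initial time, of a zero-sum differential game with the following features. The dynamics and payoffs are smooth, the control sets are Euclidean balls, and Isaacs' condition holds.*

*Proof.* By finite speed of propagation we may take $g$ compactly supported, with Lipschitz constant $R$, say. Put $\tilde H(t,p):=-H(1-t,p)$, and choose $M$ so that $\tilde H+M|p|^2/2$ is convex in $p$. Consider the dynamics and running payoff
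$$\dot X=\nabla_p\tilde H(t,a)+Ma-Mb,\qquad \tilde H(t,a)-\langle\nabla_p\tilde H(t,a),a\rangle-\tfrac M2|a|^2+\tfrac M2|b|^2,$$
with terminal payoff $g$. The maximizer chooses $|a|\le R$ and the minimizer chooses $|b|\le R$. The controls are separated, so Isaacs' condition holds. The Hamiltonian of the game equals $\tilde H$ for $|p|\le R$. By [14], the value is $u(1-t,X)$. $\square$

If $H$ may also depend on position, then a generic choice of the datum does not avoid the pathology.

**Corollary 2.** *Let $f$ be as in Theorem 1. There are $\varepsilon_0>0$ and a smooth Hamiltonian $H(t,X,p)$ with the following property. For every Lipschitz datum $g_1$ with $\sup|g_1|<\varepsilon_0$, there are $c,x_0,z_0$ such that*
$$u(1,x+x_0,z+z_0)=c+f(x)-\tfrac12z^2\qquad(x\in A,\ |z|\le1).$$

*Proof.* We place four stages before those of Theorem 1, again using bump functions of time. A stage whose Hamiltonian depends only on $X$ adds a prescribed smooth function to the solution.

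Let $p_0,\dots,p_{d+1}$ be the vertices of a regular simplex centred at $0$, with $|p_i|=(d+1)(R+2)$ and $R$ large. Then $\Sigma(X):=\max_i\langle p_i,X\rangle\ge(R+2)|X|$. The first stage adds a smooth Lipschitz function within $\varepsilon_0$ of $\Sigma$. Call the result $w_1$. The second stage produces
$$w_2(X):=\sup_Y\{w_1(Y)-\tfrac12|X-Y|^2\}.$$
Up to an additive constant, $w_2$ is within $2\varepsilon_0$ of $\Sigma$. Every maximizer $Y$ has $|Y-X-p_i|^2\le8\varepsilon_0$ for some $i$.

Let $X_0$ minimize $w_2$, so that $X_0=O(\varepsilon_0)$. Then $0$ is a convex combination of vectors $Y-X_0$, with $Y$ a maximizer for $X_0$. For small $\varepsilon_0$, every index $i$ must therefore occur. Each such $Y$ gives
$$w_2(X)\ge w_2(X_0)+\langle Y-X_0,X-X_0\rangle-\tfrac12|X-X_0|^2.$$
Use this for $|X-X_0|\le1$, and the comparison with $\Sigma$ elsewhere. We obtain $w_2(X)\ge w_2(X_0)+R|X-X_0|$.

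The third stage applies $T_{|p|^2/2}$, which gives exactly $w_2(X_0)+|X-X_0|^2/2$ for $|X-X_0|\le R$. The fourth adds a compactly supported smooth function equal to $g-|X|^2/2$ on that ball. Up to a constant, the result there is $g(X)-\langle X_0,X\rangle$. For large $R$, finite speed of propagation lets us treat this identity as global.

Completing squares in (4), we see that $T_{G_2}T_{G_1}$ now produces
$$\text{const}+\kappa|x-x_0|-2|z-z_0|-\langle X_0,X\rangle$$
for some $x_0,z_0$. Since $|X_0|\le1/2$, steps (b) and (c) apply after a translation. $\square$

*Remarks 1.* (i) Two space variables are needed in Theorem 1. In one variable, $u_x$ is the entropy solution of a scalar conservation law with smooth data, so it has locally bounded variation. Then $u(1,\cdot)$ is strictly differentiable off a countable set.

(ii) Adding a linear function to $u$ removes the normalization $0\in\operatorname{int}C$. Adding variables on which nothing depends then gives $\partial_cf\equiv C$ for every nonempty compact convex set $C$.

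(iii) Take $\omega(r)=1/|\log r|$ for small $r$. Then $\nabla f$ belongs to $W^{\alpha,1}(B)$ for no $\alpha>0$ and no ball $B$. In particular, it is nowhere locally of bounded variation.

We turn to autonomous equations. The idea is to store the preceding evolution in the position of a shock. The stages will be switched by the kinks of an auxiliary one-dimensional solution, which acts as a clock. The shock emits characteristics tangentially, as do the equivocal surfaces of game theory [13, 15].

**Lemma 4.** *Let $h$ be smooth and concave on $[0,1]$, with $h(0)=-8$, $1\le h'\le2$, and $h'=1$ near $1$. Then $h$ has a smooth extension to $\mathbb R$ with bounded derivative, satisfying $h(\theta)\le h(1)+\theta-1$ on $[1,2]$, with the following property. For every large $T$ there is a smooth Lipschitz $\varphi_0$ such that the solution of $\varphi_t+h(\varphi_y)=0$, $\varphi(-T,\cdot)=\varphi_0$, satisfies*
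$$\varphi=8t\quad(t\le0,\ y\ge0),\qquad \varphi=\min_{0\le\theta\le2}\{\theta y-th(\theta)\}\quad(t\ge0).$$

*Proof.* Extend $h$ subject to the stated inequality, with $h(2)=-6$, $h(3)=1$, $h'(2)>7$ and $3<h'(3)<7$. We can arrange that $h$ lies strictly above its chord on $(2,3)$ and strictly below its chord on $(0,3)$. Then
$$\min\{8t,\ \max\{2y+6t,\ 3y-t\}\}$$
is a solution for $t<0$. It has a convex kink at $y=7t$ and a concave kink at $y=3t$. Obtain $\varphi_0$ by rounding these kinks at time $-T$, within distance $1$, convexly and concavely respectively.

Rounding a kink changes the conjugate in Hopf's formula by a $1$-Lipschitz function that vanishes at the endpoints of the slope interval. On that interval, the distance from $h$ to its chord is at least a constant $c>0$ times the distance to the endpoints. After time $1/c$, the extremum in Hopf's formula is therefore attained at an endpoint, and the rounding has disappeared.

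For large $T$, this happens before the two perturbations can meet or reach $y\ge0$. Hence $\varphi(0,y)=\min\{0,2y\}$, and Hopf's formula completes the proof. $\square$

**Theorem 2.** *Let $d\ge1$. There are $H\in C_c^\infty(\mathbb R^{d+3})$, a smooth Lipschitz datum, and a nonempty open set $O\subset\mathbb R^{d+3}$ such that the solution of*
$$u_t+H(\nabla u)=0$$
*has the following properties.*

(i) *At every point of $O$, the set $\partial_c[u(1,\cdot)]$ is the image of $C$ under an injective affine map. Its projection on the first $d$ coordinates is $cC$ for some $c\in(3,4)$.*

(ii) *The gradient of $u(1,\cdot)$ belongs to $W^{\alpha,1}(B)$ for no $\alpha>0$ and no ball $B\subset O$.*

*Proof.* Take $f,g,j$ and $G_k$ from the proof of Theorem 1, with $\omega$ as in Remarks 1(iii). The space variables are $(X,y,s)\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R$, with dual variables $(Q,p,\mu)$. We work on the time interval $[-T,4]$ and rescale at the end.

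(a) *The clock.* Choose disjoint closed intervals $\Theta_1<\Theta_2<\dots<\Theta_\infty$ in $(0.1,0.9)$. For finite $k$, let the length of $\Theta_k$ and its distance from the others be at least $ck^{-2}$. Let these intervals accumulate at a point $\theta_*<\min\Theta_\infty$. Choose positive numbers $\ell_k$, $1\le k\le\infty$, with sum $1/2$ and proportional to $2^{-k/4}$ for finite $k$.

There is a smooth nondecreasing $\vartheta:[0,1]\to[1/2,1]$ that is strictly increasing on each $\Theta_k$ and rises there by $\ell_k$. It is constant on the complementary intervals. Apply Lemma 4 to
$$h(\theta):=-8+\int_0^\theta\frac{d\theta'}{\vartheta(\theta')}.$$
The function $m(\theta):=\sqrt{-2h(\theta)}$ is a decreasing diffeomorphism of $[0,1]$ onto a subinterval of $(3,4]$. Put $\bar m:=m(0.1)<4$. Fix $T$ as in Lemma 4, and so large that
$$\frac1T\le\frac{16-\bar m^2}{2\bar m}. \tag{7}$$

For a parameter $\tilde\theta\in[0.9,1]$, define
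$$\tilde\varphi:=\varphi\quad(t\le0),\qquad\tilde\varphi:=\min_{0\le\theta\le\tilde\theta}\{\theta y-th(\theta)\}\quad(t>0).$$
Then $\tilde\varphi\ge\varphi$, and $\tilde\varphi$ solves the equation of Lemma 4 on each of the two time ranges. For $y\in J:=[1,4]$ and $t\le y$ we have $\tilde\varphi=\varphi$.

For $y\in J$, let $\theta(t,y)$ be the smallest minimizer in the definition of $\tilde\varphi$, with $\theta(t,y):=0$ for $t\le0$. This is a nondecreasing, left-continuous function of $t/y$. It equals $0$ until $t=y/2$. It then spends time $y\ell_k$ in each $\Theta_k$ in turn, passing through $\theta_*$ just before $\Theta_\infty$. It equals $\tilde\theta$ for $t>y$.

Write $m=m(\theta(t,y))$, and put
$$n:=\min\{m,\bar m\},\qquad\gamma(t,y):=\int_0^t\frac{m^2+n^2}{2n}\,dt'.$$
Either $m=n$, or else $m=4$ and $n=\bar m$. With time derivatives taken from the left, $\tilde\varphi_t=m^2/2$. For every $\mu$,
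$$\frac{m^2}2-\mu\gamma_t+\frac{\mu^2}2=\frac{(n-\mu)^2}2+\frac{(m^2-n^2)(n-\mu)}{2n}. \tag{8}$$

(b) *The equation.* Choose cutoffs $\chi_k$ equal to $1$ near $m(\Theta_k)$, with disjoint supports in $(m(0.9),\bar m)$ and with each derivative growing polynomially in $k$. By (5), the function
$$\mathcal G(\mu,q):=\varepsilon\sum_{1\le k\le\infty}\chi_k(\mu)\,G_k(q)/\ell_k\qquad(q\in\mathbb R^{d+1})$$
is smooth. Moreover, $\partial_\mu\mathcal G(n,\cdot)=0$ at every value taken by $n$. For small $\varepsilon>0$, Taylor's formula gives
$$\mu\,|\mathcal G(\mu,q)-\mathcal G(n,q)|\le\tfrac12(\mu-n)^2\qquad(0\le\mu\le4). \tag{9}$$

For $y\in J$, define $w(t,X,y)$ by solving, stage by stage,
$$w_t+\mathcal G(n(t,y),\nabla_Xw)=0,\qquad w(-T,X,y)=g_\varepsilon(X):=\varepsilon g(X/\varepsilon).$$
The $k$th stage is $T_{\varepsilon yG_k}$. By (6),
$$w(y,X,y)=\varepsilon yf\Big(\frac{x}{\varepsilon y}\Big)-\frac{z^2}{2\varepsilon y}\qquad(x\in\varepsilon yA,\ |z|\le\varepsilon y). \tag{10}$$

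The functions $m$ and $n$ are bounded and monotone in $t/y$. Hence $\gamma$ and, by Lemma 1(ii), $w$ are Lipschitz in $y$, uniformly in $\tilde\theta$. Extend both to $y\notin J$ by their values at the nearest point of $J$, and set
$$\xi:=s+w(t,X,y)-\gamma(t,y).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With a constant $B$ to be chosen in (d), put
$$\mathcal H(Q,p,\mu):=(1-\chi(\mu))\big(h(p)+B\mu\big)+\chi(\mu)\Big(\frac{\mu^2}2+\mu\,\mathcal G(\mu,Q/\mu)\Big).$$
At $t=-T$ we have $\xi=s+g_\varepsilon(X)-\text{const}$. So
$$U(-T,\cdot):=\varphi_0(y)+\tfrac12\bar m\,(\xi+j(\xi))$$
is smooth and Lipschitz. Let $U$ solve $U_t+\mathcal H(\nabla U)=0$ with this datum. Neither the equation nor the datum depends on $\tilde\theta$.

(c) *A lower bound.* Since $\varphi$ solves the same equation, $U\ge\varphi$. Fix $y\in[2,3]$.

For $\mu\ge2$, the Hamiltonian $\mathcal H$ does not depend on $p$. Suppose that $U(t_1,X,y,s)\ge\mu(W(X)+s)$ for such a $\mu$, a Lipschitz $W$, and all $X,s$. Subtracting a large multiple of $|y'-y|$ extends this inequality to all $y'$. Comparison then gives, for $t_2>t_1$,
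$$U(t_2,X,y,s)\ge\mu\big(T_{(t_2-t_1)\mathcal G(\mu,\cdot)}W(X)+s\big)-\tfrac12\mu^2(t_2-t_1). \tag{11}$$

We claim that
$$U\ge\varphi+\mu\xi\qquad\text{for }-T\le t\le y\text{ and }0\le\mu\le n(t,y). \tag{12}$$
This holds at $t=-T$. Suppose it holds at $t_1$ with $\xi-e$ in place of $\xi$. Suppose also that, on $(t_1,t_2]$, the function $n$ either equals $\bar m$ or stays in one set $m(\Theta_k)$.

Apply (11) with $\mu=n(t_2,y)$. On this interval $\mathcal G(\mu,\cdot)=\mathcal G(n,\cdot)$, and the last term of (8) vanishes. Hence, at time $t_2$,
$$U\ge\varphi+\mu(\xi-e)-\int_{t_1}^{t_2}\tfrac12(n-\mu)^2\,dt.$$
Since $U\ge\varphi$, the estimate passes to all smaller $\mu\ge0$. So the error $e$ increases by at most $(t_2-t_1)\,(n(t_1,y)-n(t_2,y))^2$.

As $n$ is monotone, subdividing the interval makes the total increase arbitrarily small. This proves (12) stage by stage. Continuity carries it through the time at which the stages accumulate.

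(d) *An upper bound.* Put
$$\nu(t):=\max\{0,-t/T\},\qquad\Psi(\xi,\nu):=\max\{0,\ \bar m\xi,\ \tfrac12\bar m(\xi+\nu)\}.$$
For a large constant $\Lambda$, define
$$\bar\xi:=\xi+\Lambda(t+T)\min\{1,\operatorname{dist}(y,[2,3])\},\qquad\bar U:=\tilde\varphi+\Psi(\bar\xi,\nu).$$
Then $\bar U\ge U$ at $t=-T$, and $\bar U$ can only jump upwards at $t=0$. We show that $\bar U$ is a supersolution on $(-T,0)$ and on $(0,4)$, which gives $U\le\bar U$.

Let $(\tau,Q,p,\mu)\in\partial_-\bar U(t,X,y,s)$, so that $0\le\mu\le\bar m$. By the form of $\mathcal H$, it suffices to prove
$$\tau+\tfrac12\mu^2+\mu\,\mathcal G(\mu,Q/\mu)\ge0\quad\text{if }\mu\ge1, \tag{13}$$
$$\tau+h(p)+B\mu\ge0. \tag{14}$$

Let $\mu\ge1$, and suppose first that $y\notin J$. Then $\bar\xi$ increases in time at a rate at least $\Lambda-M$, where $M$ does not depend on $\Lambda$. Move backwards in time while increasing $s$ at the rate $\Lambda-M-1/T$. This does not increase $\Psi(\bar\xi,\nu)$. Therefore $\tau\ge\mu(\Lambda-M-1/T)-\operatorname{Lip}\tilde\varphi$, and (13) holds once $\Lambda$ is large. Fix such a $\Lambda$.

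Now let $y\in J$. Keep $y$ fixed, and make increments $\Delta t\le0$ and $\Delta X$. Then $\Delta\nu\ge0$. Choose $\Delta s$ so that $\bar\xi$ increases by exactly $\Delta\nu$. This makes $\Delta s\ge\Delta\nu-\Delta w+\Delta\gamma$, and $\Psi$ increases by at most $\bar m\Delta\nu$. The subgradient inequality gives
$$\mu\,\Delta w\ge\Big(\tau-\tfrac12m^2+\mu\gamma_t+(\bar m-\mu)|\nu'|\Big)\Delta t+\langle Q,\Delta X\rangle-o(|\Delta t|+|\Delta X|).$$

Just before time $t$, the Hamiltonian of $w$ is either constant in time, or tends uniformly to $0=\mathcal G(n,\cdot)$. In the first case we use the standard fact that the supersolution inequality also holds for test functions touching only from the past. In the second case, $w$ has left time derivative zero. Either way,
$$\tau\ge\tfrac12m^2-\mu\gamma_t-\mu\,\mathcal G(n,Q/\mu)-(\bar m-\mu)|\nu'|.$$
By (8) and (9), the left side of (13) is at least
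$$\frac{(m^2-n^2)(n-\mu)}{2n}-(\bar m-\mu)|\nu'|.$$
If $m=n$, then $t>0$ and this vanishes. Otherwise $m=4$ and $n=\bar m$, and it is nonnegative by (7). This proves (13).

For (14), use the Lipschitz bounds on $\bar\xi$ and $\nu$. They provide $\Lambda_0$, independent of $\tilde\theta$, such that $\Psi(\bar\xi,\nu)$ does not increase when $(t,y)$ changes by $(\Delta t,\Delta y)$ and $s$ decreases by $\Lambda_0(|\Delta t|+|\Delta y|)$. Hence
$$\Delta\tilde\varphi\ge\tau\Delta t+p\Delta y-(\mu\Lambda_0+o(1))(|\Delta t|+|\Delta y|).$$
By the fuzzy sum rule [9], $\tilde\varphi$ has Dini subgradients at nearby points whose coordinates are within $\mu\Lambda_0+o(1)$ of $(\tau,p)$. Since $\tilde\varphi$ is a supersolution, (14) holds with $B:=\Lambda_0(1+\sup|h'|)$.

(e) *The bounds meet.* By homogeneity, $\varphi(y,y)=\varphi_1y$ and $\gamma(y,y)=\gamma_1y$ for constants $\varphi_1,\gamma_1$. Let $2<y<3$, and put
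$$\xi_*:=s+w(y,X,y)-\gamma_1y,\qquad\mu:=m(\tilde\theta).$$
Then $\mathcal G(\mu,\cdot)=0$ and $\mu\le n(y,y)$. At time $t=3$, inequalities (11) and (12) give
$$U\ge\varphi_1y+\mu\xi_*-\tfrac12\mu^2(3-y),$$
while step (d) gives
$$U\le\varphi_1y+\tfrac12\mu^2(3-y)+\bar m\max\{0,\ \xi_*-\mu(3-y)\}.$$
The two bounds coincide when $\xi_*=\mu(3-y)$.

Now vary $\tilde\theta$, and let $O$ be the open set
$$2<y<3,\qquad x\in\varepsilon yA,\qquad|z|<\varepsilon y,\qquad m(1)<\frac{\xi_*}{3-y}<m(0.9).$$
By (10), on $O$ we have the explicit formula
$$U(3,X,y,s)=\varphi_1y+\frac1{2(3-y)}\Big(s-\gamma_1y+\varepsilon yf\Big(\frac x{\varepsilon y}\Big)-\frac{z^2}{2\varepsilon y}\Big)^2.$$

The right side is a smooth function of $y,z,s$ and $f(x/(\varepsilon y))$, with positive derivative in the last argument. Also $(x,y)\mapsto x/(\varepsilon y)$ is a submersion. The chain rule [11] gives (i), with $c=\xi_*/(3-y)$.

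Where $\nabla f$ exists, $\nabla_xU=c\,\nabla f(x/(\varepsilon y))$, and the factor $c$ is locally Lipschitz and positive. So (ii) follows from Remarks 1(iii) by restricting to slices in $x$.

Finally, shift time by $T$, multiply $\mathcal H$ by $T+3$, and cut it off outside the range of $\nabla U$. $\square$

Three questions remain open. We do not know whether the Clarke subdifferential of a solution with smooth Hamiltonian and smooth data can have nonempty interior throughout an open set. We do not know whether an autonomous example exists in two or three space variables. Finally, both constructions use functions that vanish to infinite order, so they leave the real-analytic case undecided.

## References

[1] G. Alberti, G. Crippa and A. L. Mazzucato, Loss of regularity for the continuity equation with non-Lipschitz velocity field, *Ann. PDE* **5** (2019), Paper 9.

[2] Yu. Averboukh, On a structure of the set of differential games values, arXiv:0811.1747.

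[3] M. Bardi and L. C. Evans, On Hopf's formulas for solutions of Hamilton–Jacobi equations, *Nonlinear Anal.* **8** (1984), 1373–1381.

[4] G. O. Berger, On the differentiability of the value function of switched linear systems under arbitrary and controlled switching, arXiv:2511.20037.

[5] S. Bianchini, P. Dutta and K. T. Nguyen, Metric entropy for Hamilton–Jacobi equation with uniformly directionally convex Hamiltonian, arXiv:2012.10577.

[6] J. M. Borwein and W. B. Moors, Essentially smooth Lipschitz functions, *J. Funct. Anal.* **149** (1997), 305–351.

[7] J. M. Borwein, W. B. Moors and X. Wang, Generalized subdifferentials: a Baire categorical approach, *Trans. Amer. Math. Soc.* **353** (2001), 3875–3893.

[8] J. M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, *Proc. Amer. Math. Soc.* **128** (2000), 3221–3229.

[9] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.

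[10] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[11] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[12] M. G. Crandall, L. C. Evans and P.-L. Lions, Some properties of viscosity solutions of Hamilton–Jacobi equations, *Trans. Amer. Math. Soc.* **282** (1984), 487–502.

[13] L. C. Evans, Envelopes and nonconvex Hamilton–Jacobi equations, *Calc. Var. Partial Differential Equations* **50** (2014), 257–282.

[14] L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations, *Indiana Univ. Math. J.* **33** (1984), 773–797.

[15] A. Melikyan, *Generalized Characteristics of First Order PDEs*, Birkhäuser, Boston, 1998.

[16] H. V. Tran and Y. Yu, Pathological viscosity solutions of Hamilton–Jacobi equations, arXiv:2610.05736.
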